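# Sign memory in renewable penalized Huber regression: an oracle region and the decay exponent of false positives

Claude

*Autonomous unpublished manuscript*

**Abstract:** The renewable penalized Huber estimator of Jiang, Liang and Yu (2024) is derived with the subgradient of the previous LASSO penalty, but it is computed with the previous sign vector, taking $\operatorname{sign}(0)=0$. We ask what this substitution does. We consider sub-Gaussian covariates and independent errors with finite variance and a bounded, positive, symmetric unimodal density. The batch size is of order $N^\alpha$ and the penalty is $cN^{\gamma-1}$, where $N$ is the accumulated sample size, $0\le\alpha<1$ and $0<\gamma\le1/2$. In fixed dimension, the estimated signs are eventually correct almost surely for every coefficient vector if and only if $\alpha/2<\gamma<\alpha$. No irrepresentable condition is needed. If also $\gamma<1/2$, the estimator has the oracle property, which the full-data LASSO lacks. For $\alpha/2<\gamma<\alpha$, if some coefficient is zero, the covariates have full support and the errors have all moments, a wrong sign vector has probability $N^{-\theta+o(1)}$, where $\theta$ is a Dirichlet eigenvalue of the Ornstein–Uhlenbeck operator. At $\gamma=1/2$, the strict irrepresentable condition is equivalent to $\theta>1/2$. An oracle property also holds in sufficiently sparse high-dimensional models whose signals are detectable from the first batch, whereas weak signals can be lost permanently.

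**MSC2020 subject classifications:** Primary 62J07; secondary 62L12, 60G40.

**Keywords and phrases:** Huber loss, streaming data, irrepresentable condition, oracle property, first passage time.

## 1. Introduction

A data stream delivers batches $D_1,D_2,\ldots$ of sizes $n_1,n_2,\ldots$, and each batch is discarded after use. Renewable estimation (Luo and Song, 2020) replaces the discarded data by a quadratic summary. Its usual benchmark is the estimator computed from all $N_b=n_1+\cdots+n_b$ observations.

With a LASSO penalty, the historical score at the last estimate equals a multiple of a subgradient of the penalty, and methods differ in how they treat this term. Luo et al. (2023) drop it. Gao et al. (2026) retain the historical gradient and obtain the offline LASSO rate without the earlier restriction on the number of batches. For squared loss, Guo, Li and Xue (2026) show that retaining the subgradient reproduces the pooled LASSO exactly, and that dropping it can eliminate every true variable.

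An exact copy of the LASSO inherits its limitations. Sign consistency requires an irrepresentable condition (Zhao and Yu, 2006), and it is incompatible with a penalty of order $N_b^{-1/2}$ or smaller (Zou, 2006). Stronger guarantees for streams have used nonconvex penalties (Ma, Lin and Gai, 2023; Ham, Yu and Jacobson, 2026) or explicit support selection steps (Fan et al., 2018; Shen, Zhang and Zhou, 2026).

Jiang, Liang and Yu (2024), hereafter JLY, study the model
$$Y=X^\top\beta_0+\varepsilon,\qquad \beta_0\in\mathbb R^p,\tag{1.1}$$
under the Huber loss $\ell_\tau$, whose derivative is $\psi(r)=\max\{-\tau,\min(r,\tau)\}$. Their estimating equation retains the subgradient. Their algorithm simplifies it by storing zero at each coordinate whose estimate is zero. In their Tables 8 and 9, this algorithm outperforms the full-data estimator that it is meant to approximate. Its false positive fraction falls to about $0.001$, while that of the full-data estimator stays near $0.11$.

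We show that the simplification defines a different statistical procedure. Under the conditions of Section 2.2, with $n_b\asymp N_b^\alpha$ and penalty $cN_b^{\gamma-1}$, our contributions are as follows.

(i) For fixed $p$, we determine all pairs $0\le\alpha<1$, $0<\gamma\le1/2$ for which the signs are recovered almost surely for every $\beta_0$. The answer does not depend on the design. In part of this region, convex updates with an unweighted $\ell_1$ penalty have the oracle property.

(ii) For fixed $p$ and covariates with full support, we find the exact decay exponent of the probability of false selection, given that the estimates stay near $\beta_0$. In the region of (i), this conditioning is unnecessary when the errors have all moments.

(iii) For growing $p$ and $s$ nonzero coefficients, we obtain the rate $\sqrt{s/N_b}$ in place of $\sqrt{s\log p/N_b}$, under conditions on sparsity and on signal strength relative to the first batch. We also show that, without a signal condition, the rate in JLY's Theorem 3.1 does not carry over to their algorithm.

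Section 2 treats fixed dimension and Section 3 treats growing dimension. Section 4 gives two examples, and Section 5 concludes. The proofs are in Appendix A.

## 2. Renewable estimation with sign memory

### 2.1. The estimator

The observations $(X_i,Y_i)$ are i.i.d. from (1.1) and are numbered in order of arrival. The parameter $\tau>0$ is fixed. Let $\tilde\ell''_{\tau,h}$ be JLY's smoothed second derivative. We use only that it takes values in $[0,1]$, equals one for $|r|<\tau-h$, and vanishes for $|r|>\tau+h$. Put
$$U_b(\beta)=\sum_{i\in D_b}X_i\psi(Y_i-X_i^\top\beta),\qquad K_b=\sum_{i\in D_b}X_iX_i^\top\tilde\ell''_{\tau,h_b}(Y_i-X_i^\top\tilde\beta_b).$$
Let $A_b=\sum_{j\le b}K_j$, $L_b=N_b\lambda_b$ and $z_b=\operatorname{sign}(\tilde\beta_b)$, with $\operatorname{sign}(0)=0$. JLY's Algorithm 2, run to convergence, returns a minimizer $\tilde\beta_b$ of
$$\sum_{i\in D_b}\ell_\tau(Y_i-X_i^\top\beta)+\tfrac12(\beta-\tilde\beta_{b-1})^\top A_{b-1}(\beta-\tilde\beta_{b-1})-L_{b-1}z_{b-1}^\top\beta+L_b\|\beta\|_1.\tag{2.1}$$
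The two middle terms are absent for $b=1$. For the penalties below, $L_b>L_{b-1}$, so a minimizer exists. Any measurable choice based on $D_1,\ldots,D_b$ is allowed.

The convention erases the accumulated evidence about a variable whenever its estimate is zero. To return, the variable must overcome the threshold $L_b$ within one batch. A null variable has a batch score of order $\sqrt{n_b}$, whereas an omitted signal has one of order $n_b$. This suggests the window $\sqrt{n_b}\ll L_b\ll n_b$, which Corollary 2.1 confirms.

### 2.2. Large sample properties

We write $\|\cdot\|$ for the Euclidean and spectral norms, and impose the following conditions for some constant $C_0$.

**C1.** $0\le h_b<\tau$ and $h_b\le C_0N_b^{-1/2}$.

**C2.** $P(|X^\top u|>t)\le2\exp(-t^2/C_0)$ for all unit vectors $u$ and $t>0$. The eigenvalues of $\Sigma=E(XX^\top)$ lie in $[1/C_0,C_0]$.

**C3.** The error $\varepsilon$ is independent of $X$ and has finite variance. Its density is bounded, positive, symmetric and nonincreasing on $[0,\infty)$.

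**C4.** $N_b^\alpha/C_0\le n_b\le C_0N_b^\alpha$ for $b\ge2$, and $\lambda_b=cN_b^{\gamma-1}$, where $c>0$, $0\le\alpha<1$ and $0<\gamma\le1/2$.

**Remark 2.1.** The first batch may have any size, including $N_1<p$. Equal batches correspond to $\alpha=0$, and $n_b\asymp b^d$ corresponds to $\alpha=d/(d+1)$. JLY's penalty has $\gamma=1/2$.

Let $S$ be the support of $\beta_0$, $s=|S|$ and $z^*=\operatorname{sign}(\beta_0)$. Put
$$\omega=P(|\varepsilon|\le\tau),\quad v^2=E\psi(\varepsilon)^2,\quad H=\omega\Sigma,\quad W_b=\sum_{i\le N_b}X_i\psi(\varepsilon_i).$$
Set $\bar c=c$ if $\gamma=1/2$ and $\bar c=0$ otherwise. Let $\mathcal C$ be the event $\{\tilde\beta_b\to\beta_0\}$.

**Theorem 2.1.** *Suppose that C1–C4 hold, with $p$ and $\beta_0$ fixed.*

*(i) If $\gamma<\alpha$, then $P(\mathcal C)=1$.*

*(ii) If $\gamma>\alpha/2$, then almost surely on $\mathcal C$ we have $z_b=z^*$ for all large $b$, and*
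$$\sqrt{N_b}(\tilde\beta_b-\beta_0)_S=H_{SS}^{-1}\big(N_b^{-1/2}W_b-\bar cz^*\big)_S+o(1).\tag{2.2}$$
*Moreover, $P(\mathcal C)\to1$ as $N_1\to\infty$.*

*(iii) If $\gamma>\alpha$, or if $\gamma=\alpha$ and $\|\beta_0\|\le c/(2C_0^2)$, then $P(\tilde\beta_b=0\text{ for all }b)>0$.*

*(iv) If $\gamma\le\alpha/2$ and $s<p$, then almost surely $z_b\ne z^*$ for infinitely many $b$.*

The four parts and the central limit theorem give the following characterization.

**Corollary 2.1.** *Under C1–C4 with $p$ fixed, $P(z_b=z^*\text{ eventually})=1$ for every $\beta_0$ if and only if $\alpha/2<\gamma<\alpha$. If this holds and $\gamma<1/2$, then*
$$\sqrt{N_b}(\tilde\beta_b-\beta_0)_S\xrightarrow{L}\mathcal N\big(0,v^2\omega^{-2}\Sigma_{SS}^{-1}\big).$$

This is the limit law of the unpenalized full-data Huber estimator that knows $S$. For instance, $n_b=b$ and $\lambda_b=cN_b^{-2/3}$ give the oracle property for every $c>0$ and every design satisfying C2. With $\gamma=1/2$, the condition says that the batch sizes must grow faster than linearly in $b$. As for other sparse estimators, the oracle property is pointwise in $\beta_0$ (Leeb and Pötscher, 2008).

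### 2.3. The decay of false positives

Let $s<p$, and let $\mathcal Z$ be the set of sign vectors $z\ne z^*$ with $z_S=z_S^*$. For $z\in\mathcal Z$ with support $T$, define
$$\Phi_z(x)=\Sigma_{TT}^{-1}(v\Sigma^{1/2}x-\bar cz)_T,\qquad\mathcal K_z=\{x\in\mathbb R^p:z_k\Phi_z(x)_k>0\text{ for all }k\in T\setminus S\}.$$
The affine map $\Phi_z$ is onto $\mathbb R^T$, so $\mathcal K_z$ is a nonempty translate of an open convex cone. With $Z\sim\mathcal N(0,I_p)$, put
$$\vartheta(\mathcal K)=\inf\big\{\tfrac12E\|\nabla f(Z)\|^2:f\in C_c^\infty(\mathcal K),\ Ef(Z)^2=1\big\},\qquad\theta=\min_{z\in\mathcal Z}\vartheta(\mathcal K_z).$$
Finally, for $\rho>0$ let $\mathcal E_m=\{\|\tilde\beta_b-\beta_0\|\le\rho\text{ for all }b\ge m\}$.

**Theorem 2.2.** *Suppose that C1–C4 hold with $p$ and $\beta_0$ fixed, $s<p$ and $\gamma>\alpha/2$, and that $X$ has support $\mathbb R^p$. There is $\rho>0$ such that, for every sufficiently large $m$,*
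$$P(z_b\ne z^*\mid\mathcal E_m)=N_b^{-\theta+o(1)},\qquad b\to\infty.$$
*If in addition $\gamma<\alpha$ and $\varepsilon$ has all moments, then $P(z_b\ne z^*)=N_b^{-\theta+o(1)}$.*

To evaluate $\theta$, let $\vartheta_1(t)=\vartheta(\{x:x_1>t\})$. This is the classical exponent for Brownian motion staying above a square-root boundary; see Uchiyama (1980), and Breiman (1967) for the two-sided problem. It is the least $\vartheta>0$ at which the parabolic cylinder function $\mathsf D_{2\vartheta}(t)$ vanishes, and it is strictly increasing in $t$. The Hermite polynomials give $\vartheta_1(0)=1/2$, $\vartheta_1(1)=1$ and $\vartheta_1(\sqrt3)=3/2$. Put
$$\iota=\Sigma_{S^cS}\Sigma_{SS}^{-1}z_S^*,\qquad\Gamma=\Sigma_{S^cS^c}-\Sigma_{S^cS}\Sigma_{SS}^{-1}\Sigma_{SS^c},\qquad\zeta=\min_{k\notin S}\frac{\bar c(1-|\iota_k|)}{v\sqrt{\Gamma_{kk}}}.$$
The strict irrepresentable condition is $\|\iota\|_\infty<1$.

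**Theorem 2.3.** *We have $0<\theta\le\vartheta_1(\zeta)$, with $\theta=\vartheta_1(\zeta)$ if $\zeta\ge0$. In particular, if $\gamma<1/2$, then $\theta=1/2$ for every design. If $\gamma=1/2$, then $\theta$ is greater than, equal to or less than $1/2$ according as $\|\iota\|_\infty$ is less than, equal to or greater than one.*

Thus the condition that governs sign consistency of the LASSO governs only the speed of selection for (2.1).

## 3. High-dimensional estimation

We now let $p\to\infty$ and $N_1\to\infty$, with $C_0$, $\tau$ and the error law fixed. Throughout, $\bar C$ is a sufficiently large constant.

**Theorem 3.1.** *Suppose that C1–C3 hold, that $n_b\le C_0N_b^\alpha$ for $b\ge2$, and that*
$$\lambda_b=\bar C\sqrt{\log p/N_1}\,(N_1/N_b)^{1-\gamma},\qquad0\le\alpha/2<\gamma<1/2.$$
*For every $\nu>0$ there is $\kappa>0$ with the following property. If $s\ge1$, $s+\log p\le N_1^\kappa$ and $\min_{k\in S}|\beta_{0,k}|\ge N_1^{-1/3}$, then*
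$$P\big(z_b=z^*\text{ for all }b\text{ with }N_b\ge N_1^{1+\nu}\big)\to1.$$
*Uniformly over these $b$,*
$$\big\|\sqrt{N_b}(\tilde\beta_b-\beta_0)_S-N_b^{-1/2}H_{SS}^{-1}W_{b,S}\big\|=o_p(1).$$
*In particular, $\|\tilde\beta_b-\beta_0\|=O_p(\sqrt{s/N_b})$ along any sequence of such $b$.*

No irrepresentable condition is imposed, and every batch after the first may be a single observation. The next result shows what can happen to a weak signal.

**Proposition 3.1.** *Suppose that C1–C3 hold, the batches have equal sizes, $\lambda_b=\bar C\sqrt{\log p/N_b}$, and $\beta_0=(\lambda_1/(2C_0),0,\ldots,0)^\top$. Then $P(\tilde\beta_b=0\text{ for all }b)\to1$.*

The error therefore stays of order $\sqrt{\log p/N_1}$ forever. JLY's Theorem 3.1 states the rate $\sqrt{s\log p/N_b}$ for their estimating equation. Its proof cancels the same subgradient between consecutive updates, which the sign convention does not permit.

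## 4. Examples

### 4.1. Example 1: independent covariates

Take standard normal covariates, normal errors, $p=200$ and equal batches. Use the population version of JLY's tuning: $\tau$ is $1.345$ times the median absolute error, and $\lambda_b=0.5\tau\sqrt{\log p/N_b}$. Then $\zeta=c/v\approx1.55$.

By the argument of Knight and Fu (2000), the full-data estimator has limiting false positive fraction $P(|\mathcal N(0,1)|>\zeta)\approx0.12$, in agreement with JLY's Table 9. For (2.1), false positives disappear on $\mathcal C$, and $1<\theta<3/2$. This accounts for the direction of the difference in that table. We do not claim to reproduce its renewable entries, which decay more slowly and were obtained with an estimated $\tau$ and a finite stopping tolerance.

### 4.2. Example 2: false variables that sustain each other

The inequality in Theorem 2.3 can be strict. Take $\gamma=1/2$, $\beta_0=(1,0,0)^\top$ and $X_1\sim\mathcal N(0,1)$. For $k=2,3$ let $X_k=2X_1+e_k$, where $(e_2,e_3)$ is an independent centred normal pair with unit variances and correlation $-r$. Then $\zeta=-c/v$ for every $r\in(0,1)$.

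By (A.11) below, $\mathcal K_{(1,1,1)}$ contains the centred open ball of radius $|\zeta|\sqrt{(1+r)/(1-r)}$. Hence $\theta\to0$ as $r\to1$, while $\vartheta_1(\zeta)$ stays fixed. For $r$ near one, the exponent is therefore determined by the pair of false variables.

## 5. Conclusion

Storing signs in place of subgradients turns the renewable penalized Huber estimator into a sequential elimination procedure. In fixed dimension and for $\alpha/2<\gamma<\alpha$, omitted signals return, while false variables are eventually removed for good.

Our results assume exact minimization, a fixed $\tau$ and deterministic penalties. They do not cover BIC tuning, $\gamma>1/2$ or geometrically growing batches. It also remains open whether growing batches can remove the signal condition from Theorem 3.1.

## Appendix A: Proof of main results

Write
$$\delta_b=\tilde\beta_b-\beta_0,\quad\Delta_b=\tilde\beta_b-\tilde\beta_{b-1},\quad\xi_b=U_b(\beta_0),\quad r_b=U_b(\tilde\beta_b)-\xi_b+K_b\delta_b.$$
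The map $U_b$ is Lipschitz with constant $Q_b=\sum_{i\in D_b}\|X_i\|^2$. Let $S_b$ be the support of $\tilde\beta_b$. Write $z\preceq z'$ if $z$ is obtained from $z'$ by setting some entries, possibly none, to zero. The optimality condition for (2.1) is
$$A_{b-1}\Delta_b=U_b(\tilde\beta_b)+L_{b-1}z_{b-1}-L_bg_b,\qquad g_b\in\partial\|\tilde\beta_b\|_1.\tag{A.1}$$
Since $L_b$ is proportional to $N_b^\gamma$, we have $0\le L_b-L_{b-1}\le L_bn_b/N_b$.

Put $\mu=\Lambda_{\min}(H)/4$, where $\Lambda_{\min}$ is the smallest eigenvalue. Fix $\eta>0$ such that $30\eta$ is smaller than each positive number among $1-\alpha$, $\alpha$, $\gamma-\alpha/2$ and $\gamma-\alpha$. The constant $C$ may change from line to line. In Lemmas 1–3 and in the proofs for Section 3, it does not depend on $p$. A probability is *negligible in $N$* if it is $O(N^{-q})$ for every $q$.

Let $R(u)=\|X\|^2I\{||\varepsilon|-\tau|\le u(1+\|X\|)\}$, and let $R_b(u)$ be its sum over $D_b$. By C2 and C3, $ER(u)$ vanishes at zero and is Lipschitz with constant $Cp^{3/2}$. If $\max(\|\delta_b\|,h_b)\le u$, then
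$$\|r_b\|\le R_b(u)\|\delta_b\|,\qquad\Big\|K_b-\sum_{i\in D_b}X_iX_i^\top I(|\varepsilon_i|\le\tau)\Big\|\le R_b(u).\tag{A.2}$$
Indeed, the Hessian weight and the mean slope of $\psi$ between $\varepsilon_i$ and $\varepsilon_i-X_i^\top\delta_b$ both lie in $[0,1]$. Both equal $I(|\varepsilon_i|\le\tau)$ when the indicator in $R(u)$ vanishes.

**Lemma 1.** *Assume C2, C3, $n_b\le C_0N_b^\alpha$ for $b>m$, and $p\le N_m^{\eta/2}$. Let $G_m$ be the event that*
$$\Big\|\sum_{N_a<i\le N_b}(f_i-Ef)\Big\|\le(N_b-N_a)^{1/2}N_b^\eta\tag{A.3}$$
*for all $m\le a<b$ and all $f$ among $X\psi(\varepsilon)$, $XX^\top I(|\varepsilon|\le\tau)$, $\|X\|^2$ and $R(u)$, $0\le u\le1$. Then $P(G_m^c)$ is negligible in $N_m$. With $u_j=N_j^{-1/2+3\eta}$, we have on $G_m$, for all $b>m$,*
$$\begin{gathered}\|\xi_b\|\le CN_b^{\alpha/2+\eta},\qquad Q_b\le CN_b^{\alpha+\eta},\\ \sum_{m<j\le b}R_j(u_j)\le CN_b^{1/2+4\eta},\qquad\sum_{m<j\le b}u_jR_j(u_j)\le CN_b^{7\eta}.\end{gathered}\tag{A.4}$$

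*Proof.* Each $f$ has $L^q$ norm at most $C_qp$. By the Marcinkiewicz–Zygmund and Markov inequalities, a given sum exceeds half the bound in (A.3) with probability at most $C_qN_b^{-q\eta/2}$. Take a union bound over $a$, $b$ and $u\in\{0,1/N_b,\ldots,1\}$. Monotonicity of $R(u)$ and the Lipschitz bound cover the other values of $u$.

The first two bounds in (A.4) are immediate. For $x=2^lN_m$, the batches with $x<N_j\le2x$ contribute to the third at most
$$Cp^{3/2}x^{1/2+3\eta}+(2x)^{1/2+\eta}\le Cx^{1/2+4\eta}.$$
They contribute at most $Cx^{7\eta}$ to the fourth. Summing over $l$ completes the proof. □

Note that $G_m\subset G_{m+1}$, and that $G_m$ is independent of $D_1,\ldots,D_m$. The next lemma is deterministic. The quadratic form in part (c) is the device of Lai and Wei (1982).

**Lemma 2.** *(a) Suppose that $A_{b-1}$ is positive definite, and put $\pi_b=\|\xi_b\|+Q_b\|\delta_{b-1}\|+\sqrt pL_bn_b/N_b$. Then $\|\Delta_b\|\le\pi_b/\Lambda_{\min}(A_{b-1})$. Moreover, $z_b\preceq z_{b-1}$ whenever*
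$$\Big\{1+\frac{\|A_{b-1}\|+Q_b}{\Lambda_{\min}(A_{b-1})}\Big\}\pi_b<L_b.$$

*(b) If $z_j\preceq z_{j-1}$ for $m<j\le b$, then*
$$(A_b\delta_b)_{S_b}=\Big\{A_m\delta_m+W_b-W_m+\sum_{m<j\le b}r_j-(L_b-L_m)z_b\Big\}_{S_b}.\tag{A.5}$$

*(c) With $V_b=\delta_b^\top A_b\delta_b$, $V_0=0$ and $e_b=2L_b\|\beta_0\|_1$,*
$$V_b-V_{b-1}\le\delta_b^\top K_b\delta_b+2\delta_b^\top U_b(\tilde\beta_b)+2e_b.$$
*If $z_{b-1,S}=z_{b,S}=z^*_S$, one may instead take $e_b=\sqrt p(L_b-L_{b-1})\|\delta_b\|$.*

*Proof.* (a) Rewrite (A.1) as
$$A_{b-1}\Delta_b+\{U_b(\tilde\beta_{b-1})-U_b(\tilde\beta_b)\}+L_b(g_b-z_{b-1})=U_b(\tilde\beta_{b-1})-(L_b-L_{b-1})z_{b-1}.$$
The right side has norm at most $\pi_b$. The second and third terms on the left have nonnegative inner product with $\Delta_b$, by convexity and because $z_{b-1}\in\partial\|\tilde\beta_{b-1}\|_1$. This bounds $\|\Delta_b\|$.

The same identity gives $L_b\|g_b-z_{b-1}\|\le\pi_b+(\|A_{b-1}\|+Q_b)\|\Delta_b\|<L_b$. If $z_{b,k}\ne0$, then $g_{b,k}=z_{b,k}$, which forces $z_{b-1,k}=z_{b,k}$.

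(b) By (A.1), $A_j\delta_j-A_{j-1}\delta_{j-1}=\xi_j+r_j+L_{j-1}z_{j-1}-L_jg_j$. On $S_b$ we have $g_j=z_{j-1}=z_b$, so the sum over $j$ telescopes.

(c) We have $V_b-V_{b-1}=\delta_b^\top K_b\delta_b+2\delta_b^\top A_{b-1}\Delta_b-\Delta_b^\top A_{b-1}\Delta_b$. By (A.1), it remains to bound $\delta_b^\top d$, where $d=L_{b-1}z_{b-1}-L_bg_b$. For every $k$, $\tilde\beta_{b,k}d_k\le0$ and $|d_k|\le2L_b$. Under the sign assumption, also $|d_k|=L_b-L_{b-1}$ for $k\in S$. Both claims follow. □

Call an index $m$ *regular* if $\|\delta_m\|\le N_m^{-1/2+2\eta}$ and $\|A_m-N_mH\|\le N_m^{2/3}$.

**Lemma 3.** *Assume C1 and the conditions of Lemma 1. Suppose that $\min_{k\in S}|\beta_{0,k}|\ge N_m^{-1/3}$, and that $L_b\propto N_b^\gamma$ satisfies $N_b^{\alpha/2+2\eta}\le L_b\le N_b^{1/2+\eta}$ for $b\ge m$. If $N_m$ is large, $m$ is regular and $G_m$ holds, then for all $b>m$ we have $z^*\preceq z_b\preceq z_{b-1}$,*
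$$\|\Delta_b\|\le CN_b^{\alpha/2+\eta-1},\quad\|\delta_b\|\le CN_b^{-1/2+2\eta},\quad\|A_b-N_bH\|\le N_m^{2/3}+CN_b^{1/2+4\eta},\tag{A.6}$$
*and*
$$\big\|\{H(N_b\delta_b-N_m\delta_m)-(W_b-W_m)+(L_b-L_m)z_b\}_{S_b}\big\|\le N_b^{1/4}.\tag{A.7}$$

*Proof.* We use induction on $b$. Suppose that the signs are nested up to $b-1$ and that $\|\delta_j\|\le u_j/2$ for $m\le j<b$. By (A.2)–(A.4), the last bound in (A.6) holds at $b-1$. Hence the eigenvalues of $A_{b-1}$ lie in $[\mu N_b,CN_b]$. Also,
$$\pi_b\le CN_b^{\alpha/2+\eta}+CN_b^{\alpha-1/2+4\eta}\le CN_b^{\alpha/2+\eta}=o(L_b).$$
Lemma 2(a) gives $z_b\preceq z_{b-1}$ and the bound on $\Delta_b$.

It follows that $\|\delta_b\|\le u_b$. Therefore $z^*\preceq z_b$, and the last bound in (A.6) holds at $b$. Since $\delta_b$ is supported on $S_b$, (A.5) yields
$$\mu N_b\|\delta_b\|\le\|(A_b\delta_b)_{S_b}\|\le CN_m^{1/2+2\eta}+N_b^{1/2+\eta}+CN_b^{7\eta}+\sqrt pL_b\le CN_b^{1/2+2\eta}.$$
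Thus $\|\delta_b\|\le u_b/2$, which closes the induction with constants independent of $b$.

Finally, replace $A_b$ and $A_m$ in (A.5) by $N_bH$ and $N_mH$, and drop the $r_j$. The error is at most $CN_b^{1/6+2\eta}+CN_b^{7\eta}\le N_b^{1/4}$. □

From here through the proof of Theorem 2.3, $p$ and $\beta_0$ are fixed and C1–C4 hold. Choose $\rho\in(0,1)$ with $\rho<\min_{k\in S}|\beta_{0,k}|$ and $ER(\rho)\le\mu/16$. If $\alpha>0$ and $m$ is large, then (A.2) and (A.3) show that on $G_m$, for $j>m$,
$$R_j(\rho)\le\mu n_j/8,\qquad\text{and}\qquad\Lambda_{\min}(K_j)\ge3\mu n_j\ \text{ if }\|\delta_j\|\le\rho.\tag{A.8}$$
Let $G_m'=G_m\cap\{\sum_{i\le N_m}\|X_i\|^2\le2N_mE\|X\|^2\}$. Its complement also has negligible probability, so almost surely $G_m'$ holds for all large $m$.

**Lemma 4.** *There is a constant $C_1>1$ such that the following holds on $\mathcal E_m\cap G'_m$ for large $m$. If $\gamma>\alpha/2$, or if $z_j\preceq z_{j-1}$ for all $j>m$, then every $b$ with $N_b\ge N_m^{C_1}$ is regular.*

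*Proof.* We have $z^*\preceq z_j$ for $j\ge m$. By (A.2) and (A.3), the eigenvalues of $A_j$ lie in $[\mu N_j,CN_j]$ once $N_j\ge2N_m$. Let $a$ be the first index with $N_a\ge N_m^{2/(1-\alpha)}$.

We first show that the signs are nested after $a$ when $\gamma>\alpha/2$. If $\gamma>\alpha$, then $\pi_j\le CN_j^{\alpha+\eta}=o(L_j)$, and Lemma 2(a) applies. If $\alpha/2<\gamma\le\alpha$, then Lemma 2(c), (A.8) and $L_j-L_{j-1}\le C\sqrt{n_j}$ give, for $j>m$,
$$\begin{aligned}V_j-V_{j-1}&\le-\delta_j^\top K_j\delta_j+2\delta_j^\top(\xi_j+r_j)+2e_j\\&\le-2\mu n_j\|\delta_j\|^2+C\sqrt{n_j}N_j^\eta\|\delta_j\|\le CN_j^{2\eta}.\end{aligned}$$
Since $V_m\le CN_m$ and $j-m\le CN_j^{1-\alpha}$, we obtain $\|\delta_j\|\le CN_j^{-\alpha/2+\eta}$ for $j\ge a$. Hence $\pi_j\le CN_j^{\alpha/2+2\eta}=o(L_j)$ for $j>a$, and Lemma 2(a) applies again.

In all cases, (A.5) is now available from index $a$. Put $M_b=\max_{a<j\le b}N_j^{1/2-\eta}\|\delta_j\|$. By (A.3), $\sum_{a<l\le j}R_l(\rho)\le\mu N_j/8$. Summation by parts gives
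$$\sum_{a<j\le b}\|r_j\|\le M_b\frac\mu8\int_0^{N_b}x^{\eta-1/2}\,dx\le\frac\mu4M_bN_b^{1/2+\eta}.$$
Thus (A.5) implies $N_b^{1/2-\eta}\|\delta_b\|\le CN_a^{1/2}+M_b/4$ for all $b>a$, and so $M_b\le CN_a^{1/2}$.

Let $a'$ be the first index with $N_{a'}\ge N_a^{1/\eta}$. Then $\|\delta_b\|\le N_b^{-1/2+2\eta}$ for $b\ge a'$. By (A.2)–(A.4),
$$\|A_b-N_bH\|\le CN_{a'}+CN_b^{1/2+4\eta},$$
which is at most $N_b^{2/3}$ once $N_b\ge N_{a'}^2$. □

Let $Z(t)$ be the Ornstein–Uhlenbeck process $dZ=-Z\,dt/2+dB$. For a nonempty open convex set $\mathcal K$, let $P_t$ be its semigroup killed on leaving $\mathcal K$. We use the standard facts that $P_t$ is self-adjoint in $L^2$ of the standard Gaussian measure, has norm $e^{-t\vartheta(\mathcal K)}$, and has a continuous positive kernel $p_t$ on $\mathcal K\times\mathcal K$.

**Lemma 5.** *(a) $|\sqrt{2\vartheta(\mathcal K+y)}-\sqrt{2\vartheta(\mathcal K)}|\le\|y\|/2$.*

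*(b) For a closed ball $\mathcal B\subset\mathcal K$ with interior $\mathcal B^\circ\neq\emptyset$, put $q(t)=\inf_{x\in\mathcal B}P_tI_{\mathcal B^\circ}(x)$. For every $\nu>0$, we have $q(t)\ge e^{-(\vartheta(\mathcal K)+\nu)t}$ for large $t$.*

*Proof.* (a) The map $f\mapsto f(x-y)\exp(y^\top x/2-\|y\|^2/4)$ preserves the Gaussian $L^2$ norm. For $f$ of norm one, it increases the norm of the gradient by at most $\|y\|/2$. The same holds for $-y$.

(b) Choose $f\in C_c^\infty(\mathcal K)$ of norm one with $\frac12E\|\nabla f(Z)\|^2\le\vartheta(\mathcal K)+\nu/2$. The spectral theorem and Jensen's inequality give
$$\langle|f|,P_t|f|\rangle\ge\langle f,P_tf\rangle\ge e^{-(\vartheta(\mathcal K)+\nu/2)t}.$$
By compactness, $p_1(x,\cdot)\ge|f|/C$ for $x\in\mathcal B$, and $P_1I_{\mathcal B^\circ}\ge|f|/C$. Hence $q(t+2)\ge C^{-2}\langle|f|,P_t|f|\rangle$. □

**Proof of Theorem 2.1.** (i) For $0<h\le\tau$, put
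$$\phi(e,t)=t^2I(|e-t|\le\tau+h)+2t\psi(e-t).$$
Since $t\psi(e-t)\le\tau|e|$, we have $\phi(e,t)\le\Psi(e):=(|e|+3\tau)^2$. The function $\chi(t)=P(|\varepsilon-t|\le\tau)$ is even, positive and nonincreasing in $|t|$, and $E\psi(\varepsilon-t)=-\int_0^t\chi$. Therefore
$$E\phi(\varepsilon,t)\le-|t|\int_0^{|t|}\chi+Cht^2\le-\chi(1)\min(t^2,1)+Cht^2.$$

Fix $t_0\ge4\tau$ with $E\Psi(\varepsilon)-2\tau t_0P(|\varepsilon|<t_0/2)\le-1$. Given $\nu>0$, choose $h$ with $Cht_0^2\le\nu$, and choose $M\ge t_0^2+2\tau t_0$ with $E(\Psi(\varepsilon)-M)_+\le\nu$. Let $\bar\phi$ be $\phi$ clipped to $[-M,M]$, so that $\phi\le\bar\phi+(\Psi-M)_+$.

For $|t|\le t_0$ we have $\bar\phi=\phi$. For $|t|>t_0$ we have $\bar\phi\le\Psi$, and $\bar\phi\le-2\tau t_0$ when $|e|<t_0/2$, so $E\bar\phi(\varepsilon,t)\le-1$. Since $\Sigma$ is positive definite, there is $c_1>0$, independent of $\nu$, with
$$E\bar\phi(\varepsilon,X^\top\delta)\le\nu-c_1\min(\|\delta\|^2,1)\qquad\text{for all }\delta\in\mathbb R^p.$$

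The functions $(e,x)\mapsto\bar\phi(e,x^\top\delta)$ are uniformly bounded and have semialgebraic subgraphs of bounded complexity, so they form a VC class. Hence their averages over $D_j$ are uniformly within $\nu$ of their means, except with probability $Ce^{-n_j/C}$ (van der Vaart and Wellner, 1996, Section 2.14).

Let $a$ be the first index with $N_a\ge\sqrt{N_b}$. Since $\alpha>0$, outside an event of probability negligible in $N_b$, this uniform bound holds for all $j>a$ and $G_a$ holds. On that event, for large $b$, summing Lemma 2(c) gives
$$\begin{aligned}V_b+c_1\sum_{a<j\le b}n_j\min(\|\delta_j\|^2,1)\le{}&\sum_{i\le N_a}\Psi(\varepsilon_i)+\sum_{i\le N_b}(\Psi(\varepsilon_i)-M)_+\\&+2\nu N_b+4\|\beta_0\|_1\sum_{j\le b}L_j.\end{aligned}$$
As $L_j=o(n_j)$, the strong law shows that almost surely the right side is at most $6\nu N_b$ for large $b$.

For small $\nu$, the batches $a<j\le b$ with $\|\delta_j\|\le\rho$ then contain at least $N_b/2$ observations. By (A.8), $\Lambda_{\min}(A_b)\ge\mu N_b$, and so $\|\delta_b\|^2\le6\nu/\mu$. The Borel–Cantelli lemma and $\nu\downarrow0$ prove (i).

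If $\varepsilon$ has all moments, the Marcinkiewicz–Zygmund inequality shows that the bound $6\nu N_b$ fails with negligible probability. Summing over $b\ge m$, we obtain in this case that
$$P(\mathcal E_m^c)\text{ is negligible in }N_m.\tag{A.9}$$

(ii) Almost surely on $\mathcal C$, Lemma 4 provides an index from which Lemma 3 applies. The signs are then nested, so they eventually equal some $z\succeq z^*$, with support $T$. By (A.7),
$$\sqrt{N_b}\delta_{b,T}=H_{TT}^{-1}(N_b^{-1/2}W_b-\bar cz)_T+o(1).$$
If $k\in T\setminus S$, then $z_k\delta_{b,k}>0$ for large $b$, so $N_b^{-1/2}z_k(H_{TT}^{-1}W_{b,T})_k$ is bounded below. For each of the finitely many pairs $(z,k)$, this has probability zero by the central limit theorem and Kolmogorov's zero–one law. Hence $z=z^*$, and (2.2) follows.

As $N_1\to\infty$, (A.3) also holds for the first batch with probability tending to one. For $\|\delta\|=N_1^{-1/2+2\eta}$, the slope argument for (A.2) then gives
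$$\delta^\top U_1(\beta_0+\delta)\le N_1^{1/2+\eta}\|\delta\|-\mu N_1\|\delta\|^2<-\sqrt pL_1\|\delta\|.$$
By convexity, $\|\delta_1\|\le N_1^{-1/2+2\eta}$, and by (A.2) the index 1 is regular. Lemma 3 gives $P(\mathcal C)\to1$.

(iii) If $\|U_b(0)\|_\infty<L_b$ for every $b$, then by induction zero is the unique minimizer at every step. These events are independent. Each has positive probability, because the error density is positive.

We have $\|EU_b(0)\|_\infty\le C_0n_b\|\beta_0\|$. Whenever this is at most $L_b/2$, sub-Gaussian concentration gives
$$P(\|U_b(0)\|_\infty\ge L_b)\le2p\exp\{-L_b^2/(Cn_b)\}.\tag{A.10}$$
Under the assumptions of (iii), this applies for all large $b$ and is summable. The intersection of the events therefore has positive probability.

(iv) Here $\gamma<\alpha$, so $P(\mathcal C)=1$. Suppose that $z_b=z^*$ eventually. By Lemma 4, all large $b$ are regular. Then $A_{b-1}/N_b\to H$, $Q_b\|\delta_b\|=o(\sqrt{n_b})$ and $L_b\le C\sqrt{n_b}$. Hence (A.1) gives
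$$\|\xi_b-A_{b-1}\Delta_b\|\le C\sqrt{n_b},$$
with $\Delta_b$ supported on $S$. Every limit point of $\xi_b/\sqrt{n_b}$ therefore lies within distance $C$ of the proper subspace spanned by the columns of $H$ in $S$.

However, these vectors are independent and converge in law to a nondegenerate normal vector. By the second Borel–Cantelli lemma, almost surely every point of $\mathbb R^p$ is a limit point. The supposition thus has probability zero. □

**Proof of Theorem 2.2.** *Upper bound.* Fix $\nu\in(0,1)$. Let $m(b)$ be the first index with $N_{m(b)}\ge N_b^{\nu/(4C_1)}$. On $\mathcal E_{m(b)}\cap G'_{m(b)}$, Lemma 4 gives a regular index $a\geq m(b)$ with $N_a\le CN_b^{\nu/4}$, and $\|W_a\|\le CN_a$.

By Zaitsev (1998), the first $n$ partial sums of i.i.d. centred vectors with a finite exponential moment can be coupled with a Brownian motion of the same covariance so that the maximal error $d_n$ satisfies $Ee^{d_n/C}\le n^C$ for $n\ge2$. Hence, except with negligible probability,
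$$\max_{j\le b}\|W_j-v\Sigma^{1/2}B(N_j)\|\le N_b^{\nu/4}.$$
Following Breiman (1967), we pass to the stationary process $Z(t)=e^{-t/2}B(e^t)$.

For $t\in[\nu\log N_b,\log N_b]$, let $j=j(t)$ be the first index with $\log N_j\ge t$. Then $\log N_j-t\le CN_b^{-\nu(1-\alpha)}$. Apply (A.7) from index $a$, together with Gaussian tail bounds for the oscillation of $Z$. On $\mathcal E_{m(b)}$, except with negligible probability, we get
$$\omega\sqrt{N_j}\,\delta_{j,S_j}=\Phi_{z_j}(Z(t))+o(1),$$
uniformly over those $t$ with $z_j\in\mathcal Z$.

If $z_b\ne z^*$, nestedness shows that $z_{j(t)}\in\mathcal Z$ throughout, and that it is constant on each of at most $p$ consecutive intervals. On an interval with value $z$, the process $Z$ stays in
$$\mathcal K_z^\nu=\{x:z_k\Phi_z(x)_k>-\nu\text{ for all }k\in T\setminus S\}.$$
This set is a translate of $\mathcal K_z$ by a vector of norm $O(\nu)$. By Lemma 5(a), $\theta_\nu:=\min_z\vartheta(\mathcal K_z^\nu)\to\theta$ as $\nu\to0$.

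Shrink the intervals to have integer endpoints, losing total length at most $2p$. There are at most $C(\log N_b)^{2p}$ choices of intervals and sign vectors. For each choice, the Markov property writes the probability as $\langle1,\mathcal P1\rangle$, where $\mathcal P$ is a product of killed and unkilled semigroups. Bounding each factor by its norm gives, for every $q$,
$$P(\mathcal E_{m(b)},\,z_b\ne z^*)\le C(\log N_b)^{2p}N_b^{-(1-\nu)\theta_\nu}+O(N_b^{-q}).$$
Since $\mathcal E_m\subset\mathcal E_{m(b)}$ for large $b$, letting $\nu\to0$ gives $P(\mathcal E_m,z_b\ne z^*)\le N_b^{-\theta+o(1)}$. Under the additional assumptions, (A.9) removes the event $\mathcal E_{m(b)}$.

*Lower bound.* Let $z$, with support $T$, attain $\theta$. Fix a closed ball $\mathcal B\subset\mathcal K_z$ with centre $x_0$. Call $m$ *good* if
$$z_m=z,\qquad\omega\sqrt{N_m}\delta_{m,T}\in\Phi_z(\mathcal B),\qquad\|A_m-N_mH\|\le N_m^{2/3}.$$
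Large good indices are regular.

*Step 1: every large $m$ is good with positive probability.* Define $\beta^\dagger$, supported on $T$, by $\omega\sqrt{N_m}(\beta^\dagger-\beta_0)_T=\Phi_z(x_0)$. For large $m$ its sign vector is $z$.

Consider the following data. In the first $m-1$ batches all responses are zero. Of the covariate vectors, $p$ are the columns of $(N_mH)^{1/2}$ and the others are zero. Then $\tilde\beta_1=\cdots=\tilde\beta_{m-1}=0$ and $A_{m-1}=N_mH$. In batch $m$, take
$$X_i=\frac{N_mH\beta^\dagger+L_mz}{\tau n_m},\qquad Y_i=X_i^\top\beta^\dagger+3\tau.$$
Then (A.1) holds with $\tilde\beta_m=\beta^\dagger$ and $g_m=z$, and $K_m=0$.

The optimality inequalities at zero coordinates are strict, the last problem is strictly convex, and the Hessian weights are locally constant. Hence $m$ is good on a neighbourhood of these data. That neighbourhood has positive probability, because $(X,Y)$ has full support.

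*Step 2: one block.* Fix $t\ge1$, and let $m'$ be the first index with $N_{m'}\ge e^tN_m$. Call the block *successful* if $m'$ is good, and $z_j=z$ and $\|\delta_j\|\le\rho$ for $m\le j\le m'$.

Condition on a history for which $m$ is good, and choose $x\in\mathcal B$ with $\Phi_z(x)=\omega\sqrt{N_m}\delta_{m,T}$. Put
$$x_j=N_j^{-1/2}\{\sqrt{N_m}\,x+v^{-1}\Sigma^{-1/2}(W_j-W_m)\}.$$
On $G_m$, as long as $z_j=z$, (A.7) gives $\omega\sqrt{N_j}\delta_{j,T}=\Phi_z(x_j)+o(1)$ as $m\to\infty$. Also $\sqrt{N_j}\|\Delta_{j+1}\|=o(1)$, and no variable enters.

Suppose that the $x_j$ stay a fixed distance inside $\mathcal K_z$, and that $x_{m'}$ lies a fixed distance inside $\mathcal B$. By induction on $j$, no coordinate in $T$ reaches zero. Together with (A.6), this shows that the block is successful.

By Donsker's theorem, $x_j$, indexed by $\log(N_j/N_m)$, converges to the process $Z$ started at $x$. This also holds along convergent sequences of starting points. By the portmanteau theorem and compactness of $\mathcal B$, the conditional probability of success is at least $q(t)-o(1)$, uniformly over good histories.

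*Step 3: iteration.* Fix a large $m$. By Steps 1 and 2 with $t=1$, any given finite number of successive blocks from $m$ are successful with positive probability.

Given $\nu>0$, choose $t$ by Lemma 5(b). From some index on, each block of this length succeeds with conditional probability at least $e^{-(\theta+2\nu)t}$. At most $1+t^{-1}\log N_b$ such blocks are needed to pass $b$. After the last one, Lemmas 1 and 3 keep $\|\delta_j\|\le\rho$ forever with conditional probability at least $1/2$. Therefore
$$P(\mathcal E_m,\,z_b=z)\ge c_{m,\nu}N_b^{-\theta-2\nu}$$
for some $c_{m,\nu}>0$. This shows that $P(\mathcal E_m)>0$ and proves both lower bounds. □

**Proof of Theorem 2.3.** Let $\Pi=(\Sigma^{1/2})_{S^c\cdot}-\Sigma_{S^cS}\Sigma_{SS}^{-1}(\Sigma^{1/2})_{S\cdot}$, so that $\Pi\Pi^\top=\Gamma$. For $z\in\mathcal Z$, put $F=T\setminus S$ and $d=\bar c(z_F-\iota_F)$. Block inversion gives
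$$\Phi_z(x)_F=\Gamma_{FF}^{-1}\{v(\Pi x)_F-d\}.\tag{A.11}$$
If $F=\{k\}$, then $\mathcal K_z$ is a half-space at signed distance $\bar c(1-z_k\iota_k)/(v\sqrt{\Gamma_{kk}})$ from the origin. Hence $\theta\le\vartheta_1(\zeta)$. Every $\mathcal K_z$ lies in some half-space, so $\theta>0$.

Now let $\zeta\ge0$, so that $z_kd_k\ge0$ for all $k\in F$. For $x\in\mathcal K_z$, the vector $y=\Phi_z(x)_F$ satisfies $d^\top y\ge0$ and $y\ne0$. Since $v(\Pi x)_F=d+\Gamma_{FF}y$, for any $k\in F$ we have
$$v^2\|x\|^2\ge(d+\Gamma_{FF}y)^\top\Gamma_{FF}^{-1}(d+\Gamma_{FF}y)>d^\top\Gamma_{FF}^{-1}d\ge d_k^2/\Gamma_{kk}\ge v^2\zeta^2.$$
The open convex set $\mathcal K_z$ is thus disjoint from the centred closed ball of radius $\zeta$. By separation, it lies in a half-space at distance $\zeta$ from the origin. Hence $\vartheta(\mathcal K_z)\ge\vartheta_1(\zeta)$.

The remaining statements follow because $\vartheta_1$ is strictly increasing and $\vartheta_1(0)=1/2$. □

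**Proof of Theorem 3.1.** Take $\kappa<\min\{\eta/4,\nu(1-2\gamma)/8\}$. By sub-Gaussian and Bernstein inequalities with union bounds, the following hold with probability tending to one:

- $\|\xi_1\|_\infty\le L_1/2$.
- For all $b$, $\max_{i\le N_b}\|X_i\|_\infty\le N_b^\kappa$ and $\|\xi_b\|_\infty\le\sqrt{n_b}N_b^\kappa$.
- For $t\in\{\tau/2,\tau\pm N_1^{-2/5},\infty\}$, the matrix $\Omega(t)=\sum_{i\in D_1}X_iX_i^\top I(|\varepsilon_i|\le t)$ is entrywise within $C\sqrt{N_1\log p}$ of its mean.

*Step 1: the first batch.* We use the cone and sparsity arguments of Bickel, Ritov and Tsybakov (2009). For $\delta$ on the segment from $0$ to $\delta_1$, the objective at $\beta_0+\delta$ does not exceed its value at $\beta_0$. Hence $\|\delta\|_1\le4\sqrt s\|\delta\|$, and the loss exceeds its linearization at $\beta_0$ by at most $\frac32L_1\sqrt s\|\delta\|$.

If $\|\delta\|\le N_1^{-1/4}$, then $\max_{i\le N_1}|X_i^\top\delta|\le\tau/2$. That excess is then at least $\frac12\delta^\top\Omega(\tau/2)\delta\ge N_1\|\delta\|^2/C$. Since $\sqrt s\lambda_1=o(N_1^{-1/4})$, it follows that $\|\delta_1\|\le C\sqrt s\lambda_1$. In particular, $S\subset S_1$.

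For $k\in S_1$, we have $|U_1(\tilde\beta_1)_k-\xi_{1,k}|\ge L_1/2$. Thus, for $T\subset S_1$ with $|T|\le N_1^{1/4}$,
$$|T|L_1^2/4\le\|\Omega(\infty)_{TT}\|\,\delta_1^\top\Omega(\infty)\delta_1\le CN_1^2\|\delta_1\|^2\le CsL_1^2.$$
Hence $|S_1|\le Cs$.

Since $\max_{i\le N_1}|X_i^\top\delta_1|+h_1<N_1^{-2/5}$, the matrix $A_1$ lies between $\Omega(\tau-N_1^{-2/5})$ and $\Omega(\tau+N_1^{-2/5})$. Therefore
$$\|(A_1-N_1H)_{S_1S_1}\|\le CN_1^{3/5}+Cs\sqrt{N_1\log p}\le N_1^{2/3}.$$

*Step 2: no variable outside $S_1$ enters.* Condition on $D_1$, and continue the recursion with the covariates in $S_1$ only. Lemma 3 applies to this restricted recursion with $m=1$ and dimension $|S_1|$. Pad its solutions with zeros. By (A.6), for $k\notin S_1$ and $b\ge2$,
$$|\{U_b(\tilde\beta_b)-A_{b-1}\Delta_b\}_k|\le|\xi_{b,k}|+N_b^{2\kappa}(n_b\|\delta_b\|_1+N_b\|\Delta_b\|_1)\le CN_b^{\alpha/2+\eta+3\kappa}<L_b.$$
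The padded solution thus satisfies (A.1), with strict inequalities outside $S_1$. The restricted problem is strictly convex, so this solution is the unique minimizer of (2.1). By induction, the two recursions coincide with probability tending to one. We work with the restricted one from now on.

*Step 3: the false variables leave.* Let $b$ be the first index with $N_b\ge N_1^{1+\nu}$, and fix $k\in S_1\setminus S$. With $T_l=S_{l-1}\cup\{k\}$, define the martingale
$$M_j=z_{1,k}\sum_{l=2}^j(H_{T_lT_l}^{-1}\xi_{l,T_l})_k.$$
Its $l$-th increment is conditionally sub-Gaussian with scale $C\sqrt{n_l}$, and has conditional variance at least $n_l/C$.

Suppose that Lemma 3 applies and $k\in S_b$. The signs change at most $Cs$ times. Over a stretch with constant signs, subtracting two instances of (A.7) shows that the increments of $N_jz_{1,k}\delta_{j,k}$ and $M_j$ differ by at most $C(\sqrt sL_b+N_b^{1/4})$. At a change of signs, both increments are $O(L_b)$ by (A.4) and (A.6). Also, $N_1\|\delta_1\|\le C\sqrt sL_b$. Hence, for all $j\le b$,
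$$0<N_jz_{1,k}\delta_{j,k}\le M_j+x,\qquad x:=Cs(\sqrt sL_b+N_b^{1/4}).$$

The largest absolute increment $M^*$ of the martingale up to $b$ satisfies $E(M^*)^2\le CN_b^\alpha\log N_b\le x^2$. For $y\ge x$, let $\sigma$ be the first exit time of $M$ from $[-x,y]$, truncated at $b$. Optional stopping gives
$$yP(M_\sigma>y)\le EM_\sigma^-\le2x,\qquad E(N_\sigma-N_1)\le C\,EM_\sigma^2\le Cy^2.$$
Moreover,
$$x^2/N_b\le Cs^3(\log p)N_1^{-\nu(1-2\gamma)}+Cs^2N_1^{-1/2}=o(s^{-3}).$$
We may therefore take $y=(xN_b)^{1/3}$, which yields
$$P\Big(\min_{j\le b}M_j\ge-x\Big)\le\frac{2x}y+\frac{Cy^2}{N_b}\le C\Big(\frac{x^2}{N_b}\Big)^{1/3}=o(1/s).$$
A union bound over $k$ gives $P(z_b=z^*)\to1$, and nestedness extends this to all later indices.

For those indices, (A.7) and Step 1 bound the remainder in the theorem by $C(\sqrt sL_b+N_b^{1/4})/\sqrt{N_b}$, which tends to zero uniformly. Finally, $E\|W_{b,S}\|^2\le CsN_b$ gives the rate. □

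**Proof of Proposition 3.1.** We have $C_0n_b\|\beta_0\|=L_1/2\le L_b/2$ and $L_b^2/n_b=b\bar C^2\log p$. The bounds (A.10) therefore apply for every $b$, and their sum is at most $2p\sum_{b\ge1}p^{-b\bar C^2/C}\to0$. □
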